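\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\cl}[1]{\textup{\textsf{#1}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\at}[1]{\langle #1\rangle}

\title{A Binary Reversal Bound Makes Parameterized Reachability\\ on Series-Parallel Graphs Exponentially Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounding the number of reversals is a standard way to simplify a verification problem. Dimitrova and Majumdar combined it with a bound on the number of shared registers to decide reachability for finite-state machines walking on the series-parallel graphs of a grammar. They asked for the complexity of this problem and for an extension to arbitrarily many machines. We answer both questions for register bounds written in unary, and show that the reversal bound can itself be a source of hardness.

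Their problem is \cl{EXPTIME}-complete if the number of machines or the reversal bound is written in unary, and \cl{NEXPTIME}-complete if both are in binary. With arbitrarily many machines, it is \cl{EXPSPACE}-complete without a reversal bound, but \cl{2EXPSPACE}-complete with a binary one, and determining the parity of the least sufficient reversal bound is \cl{3EXPSPACE}-complete. We construct systems that need quadruply exponentially many machines at this least bound, while one more reversal makes doubly exponentially many suffice. Four exponentials is the worst possible. All lower bounds beyond \cl{EXPTIME} hold on a graph with one edge and two Boolean registers.
\end{abstract}

\section{Introduction}

A common way to analyze an infinite-state system is to explore only those runs in which each component uses a bounded amount of some resource, such as reversals or context switches. The bound is raised until an error is found. This method relies on the expectation that the restricted problem is easier than the original, and that errors found at a small bound have simple witnesses.

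Dimitrova and Majumdar~\cite{DM} applied the method to concurrent automata on graphs. In their model, $m$ copies of a finite-state machine move along the edges of a series-parallel graph and communicate through Boolean registers at its nodes. They showed that one can decide whether some graph of a given grammar admits a run to a target configuration, provided that there are at most $k$ registers and each machine reverses its direction at most $r$ times. They left open the complexity of this problem, as well as the \emph{parameterized} case, in which $m$ is not given.

In this paper, we determine the complexity of both problems for $k$ in unary. In the parameterized case, the expectation above fails. Reachability is \cl{EXPSPACE}-complete when reversals are unrestricted, and \cl{2EXPSPACE}-complete when they are bounded by a binary number. By the space hierarchy theorem, the restricted problem is strictly harder.

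The effect persists when no bound appears in the input. Let $r^*$ be the least bound at which the target is reachable, so that a search with increasing bounds stops at $r^*$. Deciding whether $r^*$ exists takes exponential space, but finding its last bit is \cl{3EXPSPACE}-complete. Moreover, every witness at the bound $r^*$ may involve quadruply exponentially many machines, although some witness with more reversals always has doubly exponential size.

The difficulty in proving such results is that a machine has only polynomially many states and cannot read its own reversal count. The count is also monotone: a machine that has reversed less often can do everything that a machine that has reversed more often can do. Our reduction rests on two ideas. First, the reversals that a machine has used up can store a number, in a faulty memory from which a smaller number may be accepted in place of a larger one. Second, Lipton's simulation of zero tests can be arranged so that no accepting run contains such a fault.

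\paragraph{Other Related Work}
The connection between anonymous finite-state processes and Petri nets goes back to German and Sistla~\cite{GS}; see also the survey~\cite{Esp14}. Our \cl{EXPSPACE} bounds follow this connection and rest on the work of Lipton~\cite{Lip} and Rackoff~\cite{Rac}.

The closest earlier result on per-process bounds is due to Atig, Bouajjani and Qadeer~\cite{ABQ}. They show that reachability for dynamically created finite-state threads is \cl{EXPSPACE}-complete, both without a context bound and for each fixed bound of at least two. We obtain \cl{2EXPSPACE}-completeness in their model for a binary bound (Corollary~\ref{cor:threads}). Baumann, Majumdar, Thinniyam and Zetzsche prove \cl{2EXPSPACE}-hardness for threads with stacks or local Boolean variables~\cite{BMTZ20}, and \cl{3EXPSPACE}-completeness for recursive Boolean programs with a binary context bound~\cite{BMTZ22}. Their threads have enough local memory to hold the name of a counter exactly, which ours do not. Delpy, Muscholl and Sutre~\cite{DMS} obtain \cl{2EXPSPACE}-completeness for phase-bounded processes on trees, with the number of phases in the input. For recursive threads and for trees, the unrestricted problem is undecidable, so the bound does simplify it.

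Several ingredients of our proof are borrowed. The squaring loop is Lipton's (see~\cite{Esp98}), and its recursive formulation follows~\cite{BMTZ20}. Without faults, our level automata are essentially the chained counter systems of Demri, Figueira and Praveen~\cite{DFP}. Detecting losses by undoing the initialization at the end of a run is familiar from Urquhart~\cite{Urq} and Schnoebelen~\cite{Sch}. What we add is the use of a resource bound to address counters, and the proof that the resulting confusion between counters can be excluded.

\section{Graph-grammar Transition Systems}

We recall the model of~\cite{DM}. Throughout, $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. Hardness refers to polynomial-time many-one reductions.

\subsection{Grammars, machines and configuration properties}

A \emph{series-parallel graph grammar} $\mc G$ over an alphabet $\Sigma$ has a start variable and rules of the forms $v\to\sigma$, $v\to v_1\cdot v_2$ and $v\to v_1\parallel v_2$. It derives directed acyclic graphs with a source and a sink. A letter $\sigma$ stands for one edge labeled $\sigma$. Series composition identifies the sink of the first graph with the source of the second. Parallel composition identifies the two sources and the two sinks.

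A \emph{machine} is a tuple $\mc M=(Q,q^0,\Sigma,\delta)$ with
\[
\delta\subseteq Q\times(\Sigma\times\{1,-1\})\times\{0,1\}\times Q\times\{0,1\}.
\]
Consider a graph in which some nodes carry a Boolean register. A transition $(q,(\sigma,d),b,q',b')$ lets a machine in state $q$ leave its node $u$ along a $\sigma$-edge and enter state $q'$. The edge is followed forward if $d=1$ and backward if $d=-1$. If $u$ has a register, then it must hold $b$, and it is set to $b'$ in the same step. Otherwise we require $b=b'=0$.

A \emph{run} is an interleaving of steps of $m$ copies of $\mc M$. Initially all copies are at the source in state $q^0$, and all registers hold $0$. A \emph{reversal} is a pair of consecutive steps of one machine in opposite directions.

A \emph{configuration property} $F$ is a positive Boolean combination of atoms $\at{q_1,\ldots,q_j}$. Such an atom holds if some node holds $j$ distinct machines in the states $q_1,\ldots,q_j$.

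\subsection{Bounded verification problems}

An \emph{instance} is a tuple $(\mc M,\mc G,k,F)$, where $k$ is always written in unary. Given an instance and numbers $m$ and $r$, the \emph{verification problem} asks whether there are a graph derived by $\mc G$, a placement of at most $k$ registers on its nodes, and a run of $m$ machines that reaches $F$ with at most $r$ reversals per machine. We write $m=\infty$ if any finite number of machines may be used, and $r=\infty$ if reversals are unrestricted. An instance is \emph{single-edge} if $k=2$ and the only rule of $\mc G$ is $v\to\sigma$.

Our main results are the next three theorems.

\begin{theorem}\label{thm:table}
For $k$ in unary, the verification problem is complete for the following classes.
\begin{center}\upshape
\begin{tabular}{l|ccc}
 & $r$ unary & $r$ binary & $r=\infty$\\\hline
$m$ unary & \cl{EXPTIME} & \cl{EXPTIME} & \cl{EXPTIME}\\
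$m$ binary & \cl{EXPTIME} & \cl{NEXPTIME} & \cl{EXPTIME}\\
$m=\infty$ & \cl{EXPSPACE} & \cl{2EXPSPACE} & \cl{EXPSPACE}
\end{tabular}
\end{center}
In the four entries other than \cl{EXPTIME}, hardness holds for single-edge instances.
\end{theorem}

For a given instance, let $m(r)$ be the least number of machines with which the answer for the bound $r$ is positive. Let $r^*$ be the least $r\in\mathbb N$ for which $m(r)$ exists.

\begin{theorem}\label{thm:least}
For an instance of size $n$, the number $r^*$, if it exists, is at most $\exp_2(\poly(n))$ and is computable in space $\exp_3(\poly(n))$. Deciding whether $r^*$ exists and is odd is \cl{3EXPSPACE}-complete. Hardness holds for single-edge instances for which $r^*$ is guaranteed to exist.
\end{theorem}

\begin{theorem}\label{thm:cliff}
For an instance of size $n$ for which $r^*$ exists, we have $m(r^*)\le\exp_4(\poly(n))$ and $m(\infty)\le\exp_2(\poly(n))$. For every $n$ there is a single-edge instance of size $\poly(n)$ with
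\[
m(r^*)\ \ge\ 2^{2^{2^{2^n}}}\qquad\text{and}\qquad m(r^*+1)\ \le\ 2^{O(2^n)}.
\]
\end{theorem}

\noindent\textit{Remark.}
Two registers are necessary for the lower bounds with $m=\infty$, unless \cl{EXPTIME} contains the class in question (Proposition~\ref{prop:one}). If registers are not permitted at the source and sink, our lower bounds hold on a path with three edges. Each machine first moves to the middle edge, which costs no reversal.

\section{Properties of Reversal-Bounded Runs}

This section proves the upper bounds. We summarize the behavior of a machine between the few nodes that matter, and obtain a family of Petri nets. Fix an instance of size $n$ and a bound $r$. Let $\lambda$ be $k$ plus the number of atoms of $F$.

In a \emph{marked graph}, the source and sink are marked, and some inner nodes are marked with distinct names from $\{1,\ldots,\lambda\}$. A \emph{position} $(u,q,d)$ consists of a marked node, a state, and the direction of the previous step.

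A \emph{hop} from $\pi=(u,q,d)$ to $\pi'=(u',q',d')$ is a nonempty sequence of steps of one machine, from $u$ and $q$ to $u'$ and $q'$, whose last step has direction $d'$. All its steps except the first must leave unmarked nodes and must read and write $0$. If the first step reads $b$ and writes $b'$, the hop has \emph{type} $(\pi,b,b',\pi')$. We also count every single step from $\pi$, wherever it ends, as a hop of type $(\pi,b,b',\bot)$. The \emph{cost} of a hop with directions $d_1,\ldots,d_t$ is the number of sign changes in $d,d_1,\ldots,d_t$.

If $r$ is finite, put $\rho=r$. If $r=\infty$, put $\rho=0$ and redefine all costs to be $0$. The \emph{profile} of a marked graph lists the names in use and, for each type, the least cost of a hop of that type. The entry is $\infty$ if no such hop has cost at most $\rho$. Let $s=n+\log(\rho+2)$.

\begin{proposition}\label{prop:profiles}
The set of profiles of marked graphs derived by $\mc G$ is computable in time $2^{\poly(s)}$. Each of them is the profile of such a graph with at most $\exp_2(\poly(s))$ edges.
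\end{proposition}

\begin{proof}
There are $\poly(n)$ types and hence $2^{\poly(s)}$ profiles. Compose two marked graphs with disjoint sets of names, keeping the shared nodes marked. Every hop lies within one of the two graphs, so the new entries are minima of the old ones.

In a series composition, the middle node then either receives an unused name or becomes unmarked. In the latter case, a new hop between two positions is a concatenation of old hops that meet at the middle node, where all but the first have $b=b'=0$. Costs are nonnegative and additive, so a shortest-path computation gives the new entries. Hops from the remaining positions to $\bot$ are unchanged.

We can therefore compute the profiles of all variables by a least fixed point iteration with $2^{\poly(s)}$ rounds. The number of rounds bounds the height of a derivation tree for each profile.
\end{proof}

For each profile and each set $R$ of at most $k$ marked nodes, we define a Petri net of size $\poly(n,\rho)$. It has \emph{machine places} $(\pi,c)$ for $0\le c\le\rho$, and \emph{register places} $(u,0)$ and $(u,1)$ for $u\in R$.

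Consider a type $(\pi,b,b',\pi')$ with entry $D$, and let $u$ be the node of $\pi$. For each $c$ with $c+D\le\rho$, a transition moves a token from $(\pi,c)$ to $(\pi',c+D)$, or deletes it if $\pi'=\bot$. If $u\in R$, the transition also moves a token from $(u,b)$ to $(u,b')$. If $u\notin R$, it is included only when $b=b'=0$.

Initially there is one token on each place $(u,0)$, and there are $m$ tokens on the \emph{initial place} $((\text{source},q^0,1),0)$. For $m=\infty$, an extra transition generates tokens on the initial place instead. We evaluate $F$ on a marking by reading each token on a place $((u,q,d),c)$ as a machine at $u$ in state $q$.

\begin{proposition}\label{prop:net}
The answer for $m$ and $r$ is positive if and only if one of these nets can reach a marking that satisfies $F$.
\end{proposition}

\begin{proof}
Take a run that ends in $F$. Mark the nodes with registers and one witnessing node for each atom that holds at the end. A step from an unmarked node accesses no register, so we can move it directly after the previous step of the same machine. If a machine ends at an unmarked node, delete everything it does after its last step from a marked node, and regard that step as a hop to $\bot$.

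The run is now a sequence of hops, and the witnessed atoms still hold. The first step of each machine is forward. Thus, for finite $r$, the costs of its hops add up to its number of reversals. Replacing each cost by the entry of the profile gives a firing sequence.

Conversely, fix a derived marked graph with the given profile and put registers on $R$. Realize each fired transition by a hop of least cost. This run respects the reversal bound, and it reaches $F$ because $F$ is positive.
\end{proof}

We use Rackoff's theorem~\cite{Rac} in the following form. For a Petri net with initial and target markings, of total size $x$, coverability is decidable in space $2^{\poly(x)}$. A coverable target is covered by a firing sequence of length at most $\exp_2(\poly(x))$.

\begin{proposition}\label{prop:upper}
The upper bounds in Theorems~\ref{thm:table} and~\ref{thm:least}, and the first sentence of Theorem~\ref{thm:cliff}, hold.
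\end{proposition}

\begin{proof}
In each case of Theorem~\ref{thm:table}, all the nets can be listed in exponential time. Let $P=\poly(n,\rho)$ be the number of machine places. For finite $m$, a net has at most $2^k\min\{(P+1)^m,(m+1)^P\}$ reachable markings. This is exponential in the five \cl{EXPTIME} cases.

Suppose that $m$ and $r$ are binary. Since the graphs are acyclic, a machine leaves each node at most once while it keeps its direction. Hence a firing sequence has length at most $m(r+1)(\lambda+2)$, and can be guessed and checked in exponential time.

Now let $m=\infty$. A marking satisfies $F$ exactly when it covers a marking with at most $n$ tokens that satisfies $F$. We try all these targets. By Rackoff's theorem, this takes space $2^{\poly(n,\rho)}$, which gives the last row of the table. It also gives $m(r)\le\exp_2(\poly(n,\rho))$ whenever $m(r)$ exists, and in particular the bound on $m(\infty)$.

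For $r=\infty$, both the graph and the firing sequence can be chosen of size $\exp_2(\poly(n))$. A shortest hop of a given type repeats no pair of an unmarked node and a state. So some run reaches $F$ in $\exp_2(\poly(n))$ steps, which bounds $r^*$. Substituting this bound for $\rho$ gives $m(r^*)\le\exp_4(\poly(n))$, and shows that trying $r=0,1,\ldots,r^*$ takes space $\exp_3(\poly(n))$.
\end{proof}

\begin{proposition}\label{prop:one}
For $m=\infty$ and $k\le1$, the verification problem is in \cl{EXPTIME}, whether $r$ is unary, binary or $\infty$. The number $r^*$ is then computable in doubly exponential time.
\end{proposition}

\begin{proof}
Adding a register removes no behavior, so fix a net with $|R|=1$. Let $U$ be the set of machine places that carry a token in some reachable marking with register value $0$. By concatenating firing sequences on fresh tokens, we can put arbitrarily many tokens on all of $U$ at once, with register value $0$.

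Cut a firing sequence at every moment when the register is $0$. In each piece, only the first and last transitions can change the register. The piece therefore remains fireable if we keep only the moves of the machine tokens involved in these two transitions, together with the moves of any other tokens we choose.

It follows that $U$ is the least set that contains the initial place and is closed under the following rule: add a place if it can be reached from three tokens on $U$, with register value $0$ at the beginning and the end. Likewise, $F$ is reachable if and only if it is reachable from $n+2$ tokens on $U$ with register value $0$. No tokens are generated in these searches, so each explores $2^{\poly(s)}$ markings.

The total time is thus $2^{\poly(s)}$. To compute $r^*$, try all $r\le\exp_2(\poly(n))$.
\end{proof}

\section{Automata-theoretic Lower Bounds}

\subsection{Preliminaries}

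We use three kinds of automata. Each is a nondeterministic finite automaton, with sets of initial and final states and possibly with $\varepsilon$-transitions, whose labels are interpreted as operations. Put $K_i=2^{2^i}$, so that $K_0=2$ and $K_i=K_{i-1}^2$.

\paragraph{Counter automata.}
A transition may increment a counter, decrement a positive counter, test a counter for zero, or output a letter. An accepting run leads from an initial to a final state, and starts and ends with all counters zero. It is \emph{$K$-bounded} if no counter exceeds $K$. We write $\mc L_K(\mc C)$ for the set of outputs of the $K$-bounded accepting runs of $\mc C$.

For each $j\ge1$, the following problem is $j$-\cl{EXPSPACE}-hard: given $\mc C$ and a unary number $n$, does $\mc C$ have an $\exp_{j+1}(n)$-bounded accepting run? This is the standard bounded halting problem (see~\cite[Theorem~7]{BMTZ20}), with loops added to empty the counters after halting.

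\paragraph{Level automata.}
A level automaton is run at a \emph{height} $N$, which is not part of its description. It has a pointer $\ell\in\{0,\ldots,N\}$, initially $0$, and finitely many \emph{pools} of tokens, initially empty. Besides outputs, its operations are the following.
\begin{itemize}
\item $\op{up}$ and $\op{down}$ add $1$ and $-1$ to $\ell$, and block if the result is out of range. There are also tests $\ell=0$ and $\ell=N$.
\item $\op{put}\,x$ adds a token of \emph{level} $\ell$ to the pool $x$.
\item $\op{get}\,x$ removes from $x$ some token of level \emph{at most} $\ell$, and blocks if there is none.
\end{itemize}
An operation takes place \emph{at level} $i$ if $\ell=i$ when it is performed. A $\op{get}$ that removes a token of level less than $\ell$ is a \emph{theft}. A run without thefts is \emph{honest}. Acceptance is by final state alone.

\paragraph{Token automata.}
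There is a finite set of \emph{token states}, including a state $\op{new}$. The labels are \emph{moves}, which are pairs $(s,s')$ of token states with $s'\ne\op{new}$. An \emph{execution} of a word of moves starts with an unlimited supply of tokens in state $\op{new}$. For each letter $(s,s')$, it chooses a token in state $s$ and changes its state to $s'$. A word is \emph{$B$-feasible} if it has an execution that moves no token more than $B$ times. The \emph{budget} $B(\mc T)$ is the least $B$ for which $\mc T$ accepts a $B$-feasible word, or $\infty$ if there is none.

\subsection{Overview of the reduction}

We translate counter automata into level automata, these into token automata, and these into machines. Height $N$ is enough to simulate counters up to $2^{2^N}$. A budget of $N+4$ is enough to simulate height $N$: a token of level $j$ is moved about $j$ times when it is stored, and a $\op{get}$ at level $i$ moves it about $N-i$ more times. Finally, each token becomes a machine that pays a fixed number of reversals per move.

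A budget can enforce $j\le i$, but not $j=i$. This is why level automata permit thefts.

\begin{example}
At height $1$, the program $\op{put}\,x;\op{up};\op{get}\,x$ accepts, although it has no honest accepting run. If we append $\op{down};\op{get}\,x$, it no longer accepts, since the token of level $0$ is missing. Our simulation performs a check of this kind on every level, using the lower levels to count the tokens.
\end{example}

\subsection{Level automata simulating zero tests}

\begin{proposition}\label{prop:levels}
From a counter automaton $\mc C$ one can compute in polynomial time a level automaton $\mc A$ such that the following hold at every height $N$.
\begin{enumerate}
\item[(a)] Every accepting run is honest, and performs $\op{put}$ and $\op{get}$ at least $K_N$ times each.
\item[(b)] The outputs of the accepting runs form the set $\mc L_{K_N}(\mc C)$.
\item[(c)] A $K_N$-bounded accepting run of $\mc C$ of length $t$ yields an accepting run of $\mc A$ with the same output and of length $O(|\mc C|(t+1)3^NK_N)$.
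\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.}
Let $X$ consist of the counters of $\mc C$ and two further names $y,z$. There are pools $x$ and $\bar x$ for each $x\in X$. We use the following \emph{actions}:
\[
\begin{array}{ll}
\op{inc}\,x=\op{get}\,\bar x;\ \op{put}\,x,\qquad & \op{fill}=\text{one $\op{put}\,\bar x$ for each $x\in X$},\\[2pt]
\op{dec}\,x=\op{get}\,x;\ \op{put}\,\bar x, & \op{drain}=\text{one $\op{get}\,\bar x$ for each $x\in X$}.
\end{array}
\]
For each action $\alpha$ there is a procedure $\op{Rep}(\alpha)$. At level $0$ it executes $\alpha;\alpha$. At a positive level it executes
\[
\op{down};\ \Big(\op{inc}\,y;\ \big(\op{inc}\,z;\ \op{up};\ \alpha;\ \op{down}\big)^*;\ \op{Rep}(\op{dec}\,z)\Big)^*;\ \op{Rep}(\op{dec}\,y);\ \op{up},
\]
where a star denotes a nondeterministic number of iterations. The main program has three phases.
\begin{enumerate}
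\item Call $\op{Rep}(\op{fill})$ once at each of the levels $0,1,\ldots,N$, in this order.
\item At level $N$, follow a path of $\mc C$ from an initial to a final state and copy its outputs. Use $\op{inc}\,x$ and $\op{dec}\,x$ for increments and decrements, and $\op{Rep}(\op{inc}\,x);\op{Rep}(\op{dec}\,x)$ for a zero test.
\item Call $\op{Rep}(\op{drain})$ once at each of the levels $N,N-1,\ldots,0$, and accept.
\end{enumerate}

To remove the recursion, give each call site its own \emph{return pool}. A call puts a token into the pool of its site and jumps to the procedure. At the end of a procedure, the automaton chooses a site, gets a token from its pool, and continues after that site.

There is then one return token for each pending call, and nested calls have strictly decreasing levels. When a call at level $i$ ends, its own token is the only return token of level at most $i$. By induction on the run, every return is therefore correct and is not a theft. We ignore the return pools from now on.

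\smallskip\noindent\emph{Honesty.}
Fix an accepting run. We prove three statements by induction on $i=0,\ldots,N$.
\begin{enumerate}
\item[$(H_i)$] No $\op{get}$ at level $i$ is a theft.
\item[$(R_i)$] Every call of $\op{Rep}(\alpha)$ at level $i$ executes $\alpha$ at level $i$ exactly $K_i$ times.
\item[$(S_i)$] Every token of level $i$ is removed by a $\op{get}$ at level $i$.
\end{enumerate}

Statement $(H_i)$ follows from $(S_j)$ for all $j<i$.

Statement $(R_0)$ holds by definition. Let $i>0$ and $K=K_{i-1}$. By $(H_{i-1})$ and $(S_{i-1})$, the numbers of tokens of level $i-1$ in the pools behave as ordinary counters, which are changed exactly by the operations at level $i-1$. The call of $\op{Rep}(\op{fill})$ at level $i-1$ precedes all calls at level $i$, and the call of $\op{Rep}(\op{drain})$ at level $i-1$ follows them. Every other $\op{put}$ or $\op{get}$ at level $i-1$ occurs inside a call at level $i$. By $(R_{i-1})$, the first call at level $i$ thus starts with
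\begin{equation}\label{eq:rest}
(y,\bar y,z,\bar z)=(0,K,0,K)\quad\text{on level }i-1.
\end{equation}

Consider any call at level $i$ that starts with~\eqref{eq:rest}. Its inner loop runs at most $K$ times, because $\bar z$ holds $K$ tokens of level $i-1$. It runs at least $K$ times, because the subsequent $\op{Rep}(\op{dec}\,z)$ takes $K$ such tokens from $z$, by $(R_{i-1})$. Afterwards $(z,\bar z)=(0,K)$ again. The same argument for $y$ shows that the outer loop runs exactly $K$ times. Hence $\alpha$ is executed $K^2=K_i$ times, and~\eqref{eq:rest} holds for the next call. This proves $(R_i)$.

By $(R_i)$, the actions $\op{fill}$ and $\op{drain}$ are executed equally often at level $i$. Every other action has one $\op{get}$ and one $\op{put}$. So $\op{get}$ and $\op{put}$ occur equally often at level $i$. By $(H_i)$, each $\op{get}$ at level $i$ removes a token of level $i$, so together they remove all such tokens. This proves $(S_i)$ and completes the induction. Part~(a) follows, using $(R_N)$ for the count.

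\smallskip\noindent\emph{Simulation.}
Between the actions of phase~2, the pools $x$ and $\bar x$ together hold $K_N$ tokens of level $N$. The number in $x$ represents the value of the counter $x$. By $(R_N)$, the code of a zero test can be completed only if this value is zero, and then it restores the value. Phase~3 can be completed only if all values are zero. Thus phase~2 follows a $K_N$-bounded accepting run of $\mc C$. Conversely, every such run is simulated honestly by iterating each loop of a call at level $i$ exactly $K_{i-1}$ times. This proves~(b).

The maximal length $T_i$ of such a call satisfies $T_0\le a$ and $T_i\le aK_i+(K_{i-1}+1)T_{i-1}$ for some $a=O(|\mc C|)$. Induction gives $T_i\le a3^iK_i$, and~(c) follows.
\end{proof}

For a small height, the level can be kept in the states. This recovers Lipton's simulation in the form that we need.

\begin{corollary}\label{cor:lipton}
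Let $\mc C$ be a counter automaton whose outputs are moves, and let $n$ be given in unary. One can compute in polynomial time a token automaton $\mc T$ with additional \emph{auxiliary} moves such that the following hold.
\begin{enumerate}
\item[(a)] In every execution, the auxiliary moves act on tokens of their own, at most twice on each.
\item[(b)] For $B\ge2$, erasing the auxiliary moves from the $B$-feasible words accepted by $\mc T$ yields exactly the $B$-feasible words of $\mc L_{K_n}(\mc C)$. A run of $\mc C$ of length $t$ corresponds to a word of length $O(|\mc C|(t+1)3^nK_n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:levels} at height $n$, and store $\ell$ in the finite control. Introduce fresh token states $x_i$, for each pool $x$ and level $i$, and a fresh token state $\op{gone}$. At level $i$, replace $\op{put}\,x$ by $(\op{new},x_i)$ and $\op{get}\,x$ by $(x_i,\op{gone})$. Executions of these moves correspond to honest runs. Their tokens are separate from those of the output moves because no move enters $\op{new}$.
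\end{proof}

\subsection{Token automata simulating levels}

\begin{proposition}\label{prop:budget}
Let $\mc A$ be a level automaton without outputs, let $e\ge1$ be given in binary, and put $N=2^e$. One can compute in polynomial time a token automaton $\mc T$ such that the following hold, with $\mc A$ run at height $N$.
\begin{enumerate}
\item[(a)] If $\mc A$ has an accepting run of length $t$, then $\mc T$ accepts an $(N+4)$-feasible word of length $\poly(|\mc A|,t,N)$.
\item[(b)] If $\mc T$ accepts an $(N+4)$-feasible word $w$, then $\mc A$ has an accepting run that performs $\op{put}$ at most $|w|$ times.
\item[(c)] If every accepting run of $\mc A$ is honest and contains a $\op{get}$, then $B(\mc T)\ge N+4$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first build a counter automaton $\mc C$. It computes $e$ from its binary digits, and then $N$ by $e$ doublings. Next it follows a path of $\mc A$, keeping $\ell$ and $N-\ell$ in two counters, which implement the pointer operations and tests. Using a scratch counter and zero tests, it outputs the block
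\[
\begin{array}{ll}
(\op{new},\op{work})\,(\op{work},\op{work})^{\ell}\,(\op{work},x)&\text{for }\op{put}\,x,\\[2pt]
(x,\op{work})\,(\op{work},\op{work})^{N-\ell}\,(\op{work},\op{dead})\quad&\text{for }\op{get}\,x.
\end{array}
\]
From a final state of $\mc A$, it may empty its counters and accept. No counter exceeds $N$. Let $n=\lceil\log_2e\rceil$, so that $N\le K_n\le N^2$, and obtain $\mc T$ from Corollary~\ref{cor:lipton}.

In any execution of an output of $\mc C$, the state $\op{work}$ is empty between blocks. Hence each block acts on a single token. A token put at level $j$ is moved $j+2\le N+2$ times. If it is later taken at level $i$, its total number of moves is
\[
(j+2)+(N-i+2)=N+4+j-i.
\]
This is at most $N+4$ exactly when $j\le i$. The executions with at most $N+4$ moves per token therefore correspond to the accepting runs of $\mc A$. Each operation takes $O(N)$ steps of $\mc C$, which gives~(a), and each $\op{put}$ produces a letter, which gives~(b).

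For~(c), an execution with at most $N+3$ moves per token would give an accepting run in which every $\op{get}$ is a theft.
\end{proof}

\subsection{Machines simulating tokens}

On a single edge, a machine that makes $t\ge1$ steps makes $t-1$ reversals. We may assume that both nodes have registers, because a run remains valid when a register is added at a node that had none.

\begin{proposition}\label{prop:machines}
From a token automaton $\mc T$ without $\varepsilon$-transitions, one can compute in polynomial time a unary number $L\ge1$ and a machine $\mc M$ on the single edge with the following properties. The machine has a state $\op{tok}_s$ for each token state $s$, where $q^0=\op{tok}_{\op{new}}$, and a state $\op{lead}_p$ for each state $p$ of $\mc T$. These states occur only at the source.
\begin{enumerate}
\item[(a)] Let $w$ label a path from an initial state of $\mc T$ to $p$. Every execution of $w$ with at most $B\ge1$ moves per token yields a run of at most $2|w|+1$ machines, each making at most $2LB$ steps. The run ends with a machine in $\op{lead}_p$, and with a machine in $\op{tok}_s$ for each moved token that ends in $s$.
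\item[(b)] If a run of $m$ machines ends with a machine in $\op{lead}_p$, then there are such a path, with a label $w$ of length less than $m$, and an execution of $w$ whose tokens are machines of the run. A token moved $t$ times has made at least $2Lt$ steps. Every machine that ends in $\op{tok}_s$, with $s\ne\op{new}$, is a token that ends in $s$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.}
Call the register at the source $\op{lock}$ and the one at the sink $\op{chan}$. An \emph{operation} is a round trip of two steps. Its \emph{effective} step tests and updates one register as shown below. Its other step accepts either value of the other register and leaves it unchanged.
\[
\begin{array}{lll}
\op{acquire}:\ \op{lock}\ 0\to1,\quad&\op{release}:\ \op{lock}\ 1\to0,\quad&\\[2pt]
\op{set}:\ \op{chan}\ 0\to1,&\op{clear}:\ \op{chan}\ 1\to0,&\op{check}:\ \op{chan}\ 1\to1.
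\end{array}
\]
A further operation, $\op{idle}$, has no effective step.

The \emph{messages} are the moves and the states of $\mc T$. Identify them with the numbers $1,\ldots,\nu$, and let $L=12\nu+5$. For a message $a$, define
\[
\op{call}(a)=\op{acquire}\ \op{clear}^{2a}\ \op{set}^{2a},\qquad
\op{answer}(a)=\op{set}^{2a}\ \op{clear}^{2a}\ \op{check}\ \op{release}.
\]
The machine consists of the following paths, with disjoint sets of inner states.
\begin{itemize}
\item For each initial state $p$, an \emph{election} $\op{acquire}\ \op{set}\ \op{release}$ leads from $\op{tok}_{\op{new}}$ to $\op{lead}_p$.
\item For each move $a=(s,s')$, the sequence $\op{idle}^{L-4a-1}\,\op{call}(a)$ leads from $\op{tok}_s$ to $\op{tok}_{s'}$. It has exactly $2L$ steps, and its last step is effective.
\item For each state $p$, the sequence $\op{call}(p)$ leads from $\op{tok}_{\op{new}}$ to $\op{lead}_p$.
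\item For each transition $(p,a,p')$ of $\mc T$, the sequence $\op{answer}(a)\,\op{answer}(p')$ leads from $\op{lead}_p$ to a state without outgoing transitions.
\end{itemize}
Thus a \emph{leader} supervises one move and then passes its role to a fresh machine. It performs at most $(4\nu+1)+2(4\nu+2)=L$ operations in total.

\smallskip\noindent\emph{Proof of~(a).}
Elect a leader. For each transition $(p_1,a,p_2)$ of the path, let the machine of the chosen token call $a$, and then let a fresh machine call $p_2$. A call and its answer are interleaved as follows. After $\op{acquire}$, the caller clears and the leader sets, $2a$ times. Then the leader clears and the caller sets, $2a$ times. Finally the leader checks and releases. The bounds follow by counting.

\smallskip\noindent\emph{Proof of~(b).}
We regard each operation as happening at its effective step and ignore all other steps. The first operation of the run is an $\op{acquire}$. If it belongs to a call, the system is blocked forever, since $\op{chan}=0$ and there is no leader. So the run begins with an election.

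The system is then \emph{quiet}, by which we mean that $\op{lock}=0$, $\op{chan}=1$, no election, call or answer is in progress, and there is exactly one leader that has not retired. We describe all continuations from a quiet moment.

The next operation of the leader is $\op{set}$, which is blocked. So another machine must acquire the lock. Until the next $\op{release}$, only this machine and the leader can act. If the machine is attempting an election, both are blocked forever. Suppose, then, that it executes $\op{call}(a)$. It cannot finish alone, so suppose that the leader executes $\op{answer}(a')$.

Let $h$ be the number of $\op{clear}$ operations minus the number of $\op{set}$ operations performed so far in the call. Let $h'$ be the number of $\op{set}$ operations minus the number of $\op{clear}$ operations performed so far in the answer. Both are nonnegative, and each first rises and then falls. Up to the first moment at which the call is completed or the leader performs $\op{check}$, we have $\op{chan}=1-h+h'$, and hence
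\begin{equation}\label{eq:heights}
h'\le h\le h'+1.
\end{equation}

At that moment, $h=h'=0$. One of the two numbers has passed its peak, which is at least $2$, so by~\eqref{eq:heights} both have been positive. Consequently, both have completed their rise and fall. Applying~\eqref{eq:heights} at the two peaks gives $2a'\le2a\le2a'+1$, so $a=a'$.

Both registers now hold $1$. The next operation of the caller is $\op{acquire}$ or $\op{set}$, and is blocked. The only possible continuation is that the leader finishes its answer. If $a$ is a move, the leader keeps its role. If $a$ is a state, the leader retires and the caller replaces it. In both cases the system is quiet again.

It follows that the completed calls alternate between moves and states, and describe a path of $\mc T$ from an initial state. A machine that ends in $\op{lead}_p$ is the last leader and has answered nothing, so the path ends in $p$. Let $w$ be its label. There have been $|w|+1$ distinct leaders, so $|w|<m$. Assigning each move to its caller gives the required execution.
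\end{proof}

We remove $\varepsilon$-transitions, in polynomial time, whenever we apply Proposition~\ref{prop:machines}. Let $F_{\mc T}$ be the disjunction of the atoms $\at{\op{lead}_p}$ over the final states $p$ of $\mc T$. If $B(\mc T)\ge1$, the proposition gives, for $m=\infty$ and finite $r$,
\begin{equation}\label{eq:exact}
F_{\mc T}\text{ is reachable with the bound }r\quad\Longleftrightarrow\quad r\ \ge\ 2L\cdot B(\mc T)-1.
\end{equation}

\subsection{Correctness of the reductions}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
By Proposition~\ref{prop:upper}, only hardness remains.

\smallskip\noindent\cl{2EXPSPACE}.
Let $\mc C$ be a counter automaton without outputs, and let $n\ge1$ be unary. Apply Proposition~\ref{prop:levels}, and then Proposition~\ref{prop:budget} with $e=n$. Here $N=2^n$ and $K_N=\exp_3(n)$. The resulting token automaton satisfies
\begin{equation}\label{eq:hard}
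B(\mc T)\le2^n+4\quad\Longleftrightarrow\quad\mc C\text{ has an $\exp_3(n)$-bounded accepting run}.
\end{equation}
Apply Proposition~\ref{prop:machines} and~\eqref{eq:exact} with $r=2L(2^n+4)-1$. This number has polynomially many binary digits.

\smallskip\noindent\cl{EXPSPACE}.
Apply Corollary~\ref{cor:lipton} directly to $\mc C$ and $n$. Then $B(\mc T)=2$ if $\mc C$ has an $\exp_2(n)$-bounded accepting run, and $B(\mc T)=\infty$ otherwise. By~\eqref{eq:exact}, both the unary bound $r=4L-1$ and $r=\infty$ give a reduction.

\smallskip\noindent\cl{NEXPTIME}.
Take a nondeterministic Turing machine with one semi-infinite tape that accepts an \cl{NEXPTIME}-complete language. For a given input, choose $e$ polynomial in its length such that $N=2^e$ bounds both this length and the running time.

A level automaton with one pool for each tape symbol represents cell $i$ by a token of level $i$. It first puts the initial tape on the levels $0,\ldots,N$. It then uses $\ell$ as the head position, and simulates each step by a $\op{get}$, a $\op{put}$ and a pointer move. When the Turing machine accepts, it performs one $\op{get}$, from any pool, at each level, and accepts.

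In an accepting run, $\op{get}$ and $\op{put}$ occur equally often at each level. The induction for $(H_i)$ and $(S_i)$ in Proposition~\ref{prop:levels} therefore shows that the run is honest. So an accepting run exists exactly when the input is accepted, and then there is one of length $O(N)$.

Apply Propositions~\ref{prop:budget} and~\ref{prop:machines}, and let $r=2L(N+4)-1$. If the input is accepted, then $F_{\mc T}$ is reached with at most $m$ machines, for a number $m$ given by a fixed polynomial in $N$. Otherwise it is not reached with any number of machines. Both $m$ and $r$ can be written in binary in polynomial time.

\smallskip\noindent\cl{EXPTIME}.
It is \cl{EXPTIME}-hard to decide whether a context-free grammar and a list of $m$ finite automata have a word in common (see~\cite{SW}). Append an end marker to the words of the grammar, and convert it to Chomsky normal form. It is then a series-parallel graph grammar that derives paths. In its first step, a machine chooses an index $i$. It simulates the $i$-th automaton, and enters a state $f_i$ on the end marker if that automaton accepts. Take $F=\at{f_1,\ldots,f_m}$. This uses neither registers nor reversals, so it covers the five remaining entries.
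\end{proof}

For the other two theorems, we let the height be doubly exponential. The corresponding reversal bound is too long to be written down, so we make the instance determine it.

\begin{proof}[Proof of Theorems~\ref{thm:least} and~\ref{thm:cliff}]
The general upper bounds are in Proposition~\ref{prop:upper}. Let $\mc C$ be a counter automaton without outputs, and let $n$ be unary. Put $e=2^n$ and $N=2^e=K_n$, so that $K_N=\exp_4(n)$. Call $\mc C$ \emph{good} if it has a $K_N$-bounded accepting run. Deciding whether $\mc C$ is good is \cl{3EXPSPACE}-hard.

Since $e$ has $n+1$ binary digits, Propositions~\ref{prop:levels} and~\ref{prop:budget} give in polynomial time a token automaton $\mc T_1$ with
\[
B(\mc T_1)=N+4\ \text{ if $\mc C$ is good},\qquad B(\mc T_1)\ge N+5\ \text{ otherwise}.
\]
Next, take a counter automaton that computes $N$ as in Proposition~\ref{prop:budget} and outputs only the word
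\[
(\op{new},\op{work})\,(\op{work},\op{work})^{N+2}\,(\op{work},\op{top}),
\]
where $\op{top}$ is a fresh token state. Corollary~\ref{cor:lipton} turns it into a token automaton $\mc T_2$ that accepts an $(N+4)$-feasible word of length $N^{O(1)}$. In every execution of a word accepted by $\mc T_2$, exactly one token ends in $\op{top}$, and it is moved $N+4$ times.

Apply Proposition~\ref{prop:machines} to the disjoint union of $\mc T_1$ and $\mc T_2$. Add a step from $\op{tok}_{\op{top}}$ to a new state $q_\star$ without outgoing transitions. This step leaves the register unchanged, so deleting it from a run leaves a valid run. Define
\[
F=F_{\mc T_1}\ \vee\ \big(F_{\mc T_2}\wedge\at{q_\star}\big)\qquad\text{and}\qquad r_0=2L(N+4).
\]

By Proposition~\ref{prop:machines}(a), the second disjunct is reachable with at most $r_0+1$ steps per machine, that is, with the bound $r_0$. This run uses $N^{O(1)}$ machines. Conversely, take any run that ends in the second disjunct, and delete the steps into $q_\star$. By Proposition~\ref{prop:machines}(b), a machine left in $\op{tok}_{\op{top}}$ has made at least $r_0$ steps. With the deleted step, it has made at least $r_0$ reversals. Hence $r_0$ is the least bound for the second disjunct.

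As in~\eqref{eq:exact}, the first disjunct is reachable exactly when $r\ge2L\cdot B(\mc T_1)-1$. This threshold is $r_0-1$ if $\mc C$ is good, and exceeds $r_0$ otherwise. Therefore
\[
r^*=r_0-1\ \text{ if $\mc C$ is good},\qquad r^*=r_0\ \text{ otherwise}.
\]
Since $r_0$ is even, this proves Theorem~\ref{thm:least}.

Finally, let $\mc C$ be a fixed automaton that accepts immediately. The instance has size $\poly(n)$, and $r^*=r_0-1$. The second disjunct gives $m(r^*+1)\le N^{O(1)}=2^{O(2^n)}$. With the bound $r^*$, a run of $m$ machines that reaches $F$ must reach $F_{\mc T_1}$. By Proposition~\ref{prop:machines}(b), the automaton $\mc T_1$ then accepts an $(N+4)$-feasible word of length less than $m$. By Propositions~\ref{prop:budget}(b) and~\ref{prop:levels}(a), this length is at least $K_N=\exp_4(n)$. This proves Theorem~\ref{thm:cliff}.
\end{proof}

The same construction applies to the dynamic concurrent finite-state systems of~\cite{ABQ}. There, finite-state threads share a finite global state and may spawn further threads. Each thread has a switch number, which increases by one whenever the thread is interrupted. The initial thread starts at $0$, and a spawned thread starts one above its parent. Under the context bound $B$, only threads with switch number at most $B$ may be active.

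\begin{corollary}\label{cor:threads}
Context-bounded state reachability for dynamic concurrent finite-state systems is \cl{2EXPSPACE}-complete when the bound is part of the input and written in binary.
\end{corollary}

\begin{proof}
Lemma~3.3 of~\cite{ABQ} reduces the problem, in time polynomial in the system and the value of $B$, to unrestricted state reachability. That problem is in \cl{EXPSPACE}~\cite[Theorem~3.1]{ABQ}, which gives membership.

For hardness, take a token automaton $\mc T$. The initial thread spawns any number of threads in state $\op{new}$, and is then interrupted and never resumed. From then on, the global state follows $\mc T$. A transition labeled $(s,s')$ resumes a thread in state $s$ and interrupts it in state $s'$. The spawned threads start with switch number $1$, so each can be resumed $B$ times. Hence a final state is reachable exactly when $B(\mc T)\le B$. Now use~\eqref{eq:hard}.
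\end{proof}

\section{Conclusion}

We have determined the complexity of reversal- and register-bounded reachability on series-parallel graphs, for a given and for an arbitrary number of machines, when the register bound is unary. In this setting, the reversal bound of~\cite{DM} can be dropped without raising the complexity class. Imposing a binary bound raises it from \cl{EXPSPACE} to \cl{2EXPSPACE} in the parameterized case, and finding the optimal bound costs one more exponential. The reason is that the unused part of a bound gives each machine a memory much larger than its set of states.

We have not classified the problem for binary register bounds, or for the non-local register accesses mentioned in~\cite{DM}. Our reduction also depends on the exact value of the reversal bound. It would be interesting to know whether approximating $r^*$ within a constant factor is easier than computing it.

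\end{document}
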